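\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\Rcc}{R^{\mathrm{cc}}}
\newcommand{\Rres}{R^{\mathrm{res}}}
\newcommand{\Per}{\mathrm{PER}}
\newcommand{\Alt}{\mathrm{Alt}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Near-maximal quantum speedups for total properties of multilinear polynomials, and a lifting theorem for polynomial oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
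\maketitle

\begin{abstract}
For constant $d\ge2$, learning a multilinear polynomial of degree $d$ in $n$ variables over $\F_q$ takes $\Theta(n^d)$ classical queries or $\Theta(n^{d-1})$ quantum queries. We show that the quantum advantage can be almost the whole of $n^d$ when the task is to decide a total property, that is, one defined on all such polynomials. For prime $q\ge n^{10d}$, we give a total property that is decided with bounded error by one quantum query and needs $\Omega((n/\log n)^d)$ classical queries. Over every fixed field, including $\F_2$, we obtain $O(1)$ quantum queries against $n^d/\mathrm{polylog}(n)$ classical queries.

The second result rests on a lifting theorem. Suppose Alice and Bob hold univariate polynomials $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ of degree at most $D$, where $\ell\ge10^4\log_q(qD)$. Then the randomised communication complexity of any property of $\sum_i a_ib_i$ is $\Theta(\ell\log q)$ times its randomised query complexity, in a model where queries return residues of the polynomial. Total properties lift to total functions. As a consequence, for every fixed $\delta\in(0,1)$ there is a total function on $N$-bit inputs with a two-message protocol of $O(\log N)$ qubits and randomised communication complexity $\Omega(N^{1-\delta})$.
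\end{abstract}

\section{Introduction}

How much faster than a classical algorithm can a quantum algorithm answer a question about a function that it can only query? If the function is arbitrary and the question must be answered for every function, the gain is at most polynomial~\cite{beals01}. A constant number of quantum queries is then worth only a constant number of classical ones. Low-degree polynomials behave differently. Bernstein and Vazirani~\cite{bv97} showed that one quantum query reveals a linear function of $n$ variables, for which $n$ classical queries are needed. Montanaro~\cite{montanaro12} extended their algorithm to every constant degree $d$ and found that the advantage stays at a factor of order $n$: learning costs $\Theta(n^{d-1})$ quantum queries and $\Theta(n^d)$ classical queries. The obstacle is Holevo's bound on the information that a query can return, and this says nothing about questions with a one-bit answer. Here we show that, for such questions, a constant number of quantum queries can replace almost $n^d$ classical ones.

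We work in the model of~\cite{montanaro12}. The input is a {\em multilinear polynomial of degree $d$},
\[ f(z)=\sum_{S\subseteq[n],\,|S|\le d}c_S\prod_{i\in S}z_i,\qquad c_S\in\F_q. \]
A classical query returns $f(z)$ for a chosen $z\in\F_q^n$, and a quantum query applies the map $\ket z\ket c\mapsto\ket z\ket{c+f(z)}$. A {\em total property} assigns an answer, yes or no, to every such polynomial. Unless stated otherwise, algorithms may be randomised and adaptive, and may err with probability $1/3$ on each input.

Every property can be decided with $O(n^d)$ classical queries by learning $f$. Our first result is that, over large prime fields, this is nearly the best way to simulate even one quantum query.

\begin{thm}\label{thm:one}
Fix $d\ge2$. For all large enough $n$ and every prime $q\ge n^{10d}$, there is a total property of multilinear degree $d$ polynomials in $n$ variables over $\F_q$ which can be decided with one quantum query and error probability $O(1/\log n)$, but requires $\Omega((n/\log n)^d)$ classical queries.
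\end{thm}

With a few more queries, a similar gap appears over every fixed field. When $q=2$, the next theorem concerns properties of codewords of the binary Reed--Muller code of order $d$.

\begin{thm}\label{thm:fixed}
Fix $d\ge2$ and a prime power $q$. For multilinear degree $d$ polynomials in $n$ variables over $\F_q$, there is
\begin{enumerate}
\item[(a)] a total property which can be decided with $O(1)$ quantum queries and requires $\Omega(n^d/\log^{d^2}n)$ classical queries;
\item[(b)] a total property which can be decided with $O(\log^dn)$ quantum queries and requires $\Omega(n^d)$ classical queries.
\end{enumerate}
\end{thm}

All of these properties are explicit. The lower bounds hold even if a classical query may ask for any $\F_q$-linear combination of the coefficients of $f$.

The quantum lower bound of~\cite{montanaro12} treats a query as an exchange of messages. We prove Theorem~\ref{thm:fixed} by going in the other direction, turning messages into queries to a polynomial. To state this result it is convenient to homogenise. Let $V_k$ be the space of homogeneous polynomials ({\em forms}) of degree $k$ in $x,y$ over $\F_q$, with $V_k=\{0\}$ for $k<0$. Setting $y=1$ identifies $V_k$ with the univariate polynomials of degree at most $k$. A {\em modulus} is a non-zero form $P$, and $t\equiv t'\pmod P$ means that $P$ divides $t-t'$. Congruence of vectors of forms is entrywise. The residue of $t$ modulo $x-cy$ amounts to the value $t(c)$. Modulo $(x-cy)^j$ it amounts to the first $j$ Taylor coefficients at $c$, and modulo $y^j$ to the top $j$ coefficients.

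A {\em residue algorithm} for an unknown $t\in V_{2D}$ maintains a modulus $P$, initially $1$, and knows $t$ modulo $P$. In one query it chooses a modulus $Q$, replaces $P$ with $PQ$ and learns the new residue, at cost $\deg Q$. In particular, an evaluation of $t$ costs at most $1$. For a total or partial Boolean function $\Phi$ on $V_{2D}$, let $\Rres(\Phi)$ be the least worst-case cost of a bounded-error residue algorithm for $\Phi$.

Now give Alice $a\in V_D^\ell$ and Bob $b\in V_D^\ell$, and put
\[ G(a,b)=a\cdot b=\sum_{i=1}^\ell a_ib_i\in V_{2D}. \]
Write $\Rcc$ for bounded-error public-coin communication complexity, with any number of rounds and with the output determined by the transcript and the coins.

\begin{prop}\label{prop:easy}
For every $\Phi$, we have $\Rcc(\Phi\circ G)=O(\Rres(\Phi)\,\ell\log q)$.
\end{prop}

\begin{proof}
The players run a residue algorithm on $t=G(a,b)$ using public coins. When it replaces $P$ with $PQ$, Alice sends the at most $\ell\deg Q$ field elements that refine the class of $a$ modulo $P$ to its class modulo $PQ$. Bob can then compute $t$ modulo $PQ$, and reports it using at most $\deg Q$ field elements.
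\end{proof}

Once $\ell$ is moderately large, no protocol does better, whatever the function $\Phi$.

\begin{thm}\label{thm:lift}
Let $q$ be a prime power, $D\ge1$ and $\ell\ge10^4\log_q(qD)$. For every total or partial Boolean function $\Phi$ on $V_{2D}$,
\[ \Rcc(\Phi\circ G)=\Theta\big(\Rres(\Phi)\,\ell\log q\big), \]
where the implied constants are absolute.
\end{thm}

Residues cannot be replaced by plain evaluations here: the top coefficient of $t$ is cheap to communicate, but is not determined by $2D$ values of $t$. When $q\ge D$ we can take $\ell$ constant, so the players' inputs are only a constant factor longer than $t$. Moreover, $\Phi\circ G$ is total whenever $\Phi$ is. Taking $\Phi$ to be the property of having a period gives the following.

\begin{cor}\label{cor:cc}
Let $p$ be prime and $D\ge\max(p,3)$. There is a total Boolean function, with $N=\Theta(D\log D)$ input bits per player, which has randomised communication complexity $\Omega(N/p)$ and a two-message bounded-error quantum protocol using $O(\log^2N/\log p)$ qubits and no prior entanglement. In particular, for fixed $\delta\in(0,1)$, choosing $p=\Theta(D^\delta)$ gives $O(\log N)$ qubits against $\Omega(N^{1-\delta})$ bits.
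\end{cor}

Large gaps for polynomial oracles were already available under a promise. For $q=2$, one can store an instance of $k$-fold Forrelation~\cite{aa15,bs21} in the values of $f$ at points of low weight and use the lower bound for parity queries in~\cite{gtw21}. This gives $O(1)$ quantum queries against $n^{d-\delta}$ classical ones, with the constant depending on $\delta$. A single quantum query to these stored bits, however, can be simulated with $O(n^{d/2})$ classical queries~\cite{aa15}. Our properties instead ask whether a polynomial has a hidden symmetry, in the spirit of~\cite{simon97,disw13}. Quantum algorithms can distinguish symmetric functions from functions that are far from symmetric~\cite{bfnr08,hlm17}, and for low-degree polynomials these two cases are exhaustive.

The first exponential separation between quantum and randomised communication for a total function is due to Gavinsky~\cite{gavinsky26}, who obtained $O(\log^3N)$ qubits against $\widetilde\Omega(N^{1/6})$ bits. Le Gall~\cite{legall26} raised the classical bound to $\widetilde\Omega(\sqrt N)$ with two quantum messages, and to $\Omega(N^{1-\delta})$ with $O(1/\delta)$ messages, in both cases using polylogarithmically many qubits. Those constructions attach certificates to a promise problem and check them with a polynomial identity. Corollary~\ref{cor:cc} needs no certificates. Its bound of $O(\log N)$ is optimal, since $c$ qubits without prior entanglement can be simulated by $2^{O(c)}$ bits~\cite{kremer95}.

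Aaronson and Wigderson~\cite{aw09} used simulations like Proposition~\ref{prop:easy} to derive lower bounds for algebraic queries from lower bounds for communication; Theorem~\ref{thm:lift} is a transfer in the converse direction. Its closest predecessors are the lifting theorems for ordinary randomised queries of G\"o\"os, Pitassi and Watson~\cite{gpw20} and of Chattopadhyay et al.~\cite{cfkmp21}. They encode each oracle value separately. Applied to a polynomial oracle they yield only a partial function, since the encoded values must be promised to form a codeword. Our proof follows their strategy, with polynomial moduli in place of sets of coordinates.

We do not know whether the logarithmic losses in Theorems~\ref{thm:one} and~\ref{thm:fixed}(a) are necessary, or whether one query gives a comparable gap over small fields.

\section{Proof of Theorem \ref{thm:one}}

Our quantum algorithms use two standard facts, proved in Appendix~\ref{app:quantum}. The second is the sequential test of Ettinger, H\o yer and Knill~\cite{ehk04}. For a polynomial $g$ in $k$ variables over $\F_q$, write $\ket g=q^{-k/2}\sum_{v\in\F_q^k}\ket v\ket{g(v)}$. For a group $H$ of invertible affine maps of $\F_q^k$, acting on the first register, let $\Pi_H$ be the projector onto the $H$-invariant vectors.

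\begin{lem}\label{lem:sym}
Let $H_g$ be the subgroup of $H$ that fixes the polynomial $g$. If $H_g=H$ then $\Pi_H\ket g=\ket g$. In general, if $g$ has degree at most $\Delta$, then $\|\Pi_H\ket g\|^2\le|H_g|/|H|+\Delta/q$.
\end{lem}

\begin{lem}\label{lem:seq}
Let $\psi$ be a unit vector and let $\Pi_1,\dots,\Pi_M$ be projectors, each satisfying either $\Pi_i\psi=\psi$ or $\|\Pi_i\psi\|\le\eta$. Measure them in turn on one copy of $\psi$, and accept if any measurement succeeds. This decides whether some $\Pi_i$ fixes $\psi$, with error probability at most $2M\eta$.
\end{lem}

Our classical query lower bounds use the following criterion.

\begin{lem}\label{lem:leaf}
Let $\mu_0,\mu_1$ be distributions on inputs, such that a given property holds with probability at most $0.1$ under $\mu_0$ and always holds under $\mu_1$. Suppose $\mu_1(\Lambda)\ge0.9\,\mu_0(\Lambda)$ whenever $\Lambda$ is the set of inputs reaching a leaf of a deterministic algorithm of cost at most $c$. Then every bounded-error algorithm for the property has cost greater than $c$.
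\end{lem}

\begin{proof}
An algorithm of cost at most $c$ would reject with probability at least $0.6$ under $\mu_0$. Summing over rejecting leaves and averaging over its coins, it would reject with probability at least $0.54>1/3$ under $\mu_1$.
\end{proof}

We now define the property. The idea is to make one query to $f$ do the work of $m$ parallel queries to a form of degree nearly $n^d$. Let $m=\lceil9d\log_2n\rceil$, let $s$ be the largest odd integer that is at most $n/(dm)$, and write $s^d-1=2E$. Thus $E=\Omega((n/\log n)^d)$. For $v=(x,y)$, let $z(v)$ be the vector of length $ds$ given by the Kronecker substitution
\[ z_{i,j}(v)=\big(x^jy^{s-1-j}\big)^{s^{i-1}},\qquad1\le i\le d,\quad0\le j<s. \]
Given $f$, define
\[ g(v_1,\dots,v_m)=f\big(z(v_1),\dots,z(v_m),0,\dots,0\big). \]
This is a polynomial in $2m$ variables of degree at most $ds^d\le n^d$.

Fix a set $\Sigma$ of $n^{2d}$ non-zero elements of $\F_q$. For $\alpha,\beta\in\Sigma$, let $\gamma_{\alpha,\beta}$ be the linear involution of $\F_q^2$ that exchanges the linear forms $x-\alpha y$ and $\beta y$. Let $\Gamma$ be this family of $n^{4d}$ involutions. For $\gamma\in\Gamma$, let $H^\gamma$ be the group of the $2^{m-1}$ maps that apply $\gamma$ to an even number of the arguments $v_1,\dots,v_m$. Let $\Alt_m$ be the group of even permutations of these arguments. The property is:
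\begin{center}
{\em $g$ is invariant under $\Alt_m$, and under $H^\gamma$ for some $\gamma\in\Gamma$.}
\end{center}

\begin{algorithm}[H]
Prepare $\ket g$ using one query to $f$\;
Measure $\Pi_{\Alt_m}$, and reject if the measurement fails\;
\ForEach{$\gamma\in\Gamma$}{Measure $\Pi_{H^\gamma}$, and accept if the measurement succeeds\;}
Reject\;
\caption{Deciding the property with one query}
\end{algorithm}

For $m\ge5$, every proper subgroup of $\Alt_m$ has index at least $m$. So if $g$ is not invariant under $\Alt_m$, Lemma~\ref{lem:sym} shows that the first measurement succeeds with probability at most $1/m+n^d/q$.

Suppose instead that $g$ is invariant under $\Alt_m$, so that the first measurement succeeds and leaves the state unchanged. The stabiliser of $g$ in $H^\gamma$ can be viewed as a space of even-weight vectors in $\F_2^m$, and it is closed under even permutations of the coordinates. Suppose it contains a non-constant vector $c$. Choose three coordinates on which $c$ is not constant, and add to $c$ its image under a cyclic shift of those coordinates. The result has weight two. Since $\Alt_m$ is 2-transitive, the stabiliser then contains every vector of weight two, and equals $H^\gamma$. Hence, for each $\gamma$, either $\Pi_{H^\gamma}$ fixes $\ket g$, or the stabiliser has at most two elements and
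\[ \|\Pi_{H^\gamma}\ket g\|^2\le2^{2-m}+n^d/q\le5n^{-9d}. \]
By Lemma~\ref{lem:seq}, the loop errs with probability $O(n^{4d}n^{-9d/2})$. The algorithm therefore has error $O(1/\log n)$ on every input.

For the lower bound, note that the products $z_{1,j_1}(v)\cdots z_{d,j_d}(v)$ run through the monomials of degree $2E$ in $x,y$, each exactly once. So there is a linear map $t\mapsto f_t$, from $V_{2E}$ to multilinear polynomials of degree $d$, for which $g=t(v_1)+\dots+t(v_m)$. The polynomial $f_t$ has the property exactly when $t\circ\gamma=t$ for some $\gamma\in\Gamma$. (For necessity, apply $\gamma$ to $v_1,v_2$ and set $v_2=0$.) A query to $f_t$ is a linear functional of $t$. We show that $E$ functionals almost never detect the symmetry. The use of Wronskians for a statement of this kind comes from~\cite{gk16}, and the use of such statements against linear queries from~\cite{cgs21}.

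\begin{lem}\label{lem:wronski}
Let $u_1,\dots,u_k$ be linearly independent functionals on $V_{2E}$, with $k\le E$. For all but a fraction $2E^2/|\Sigma|$ of the $\gamma\in\Gamma$, their restrictions to the $\gamma$-invariant forms are linearly independent.
\end{lem}

\begin{proof}
The forms $A=(x-\alpha y)^2+\beta^2y^2$ and $B=(x-\alpha y)y$ are invariant under $\gamma_{\alpha,\beta}$. The determinant of the matrix
\[ \big(u_i(A^{E-j}B^j)\big)_{1\le i\le k,\;0\le j<k} \]
is a polynomial in $\alpha,\beta$ of degree at most $2E^2$. By the Schwartz--Zippel lemma, it is enough to show that it is not the zero polynomial.

Put $\phi_i(\alpha)=u_i((x-\alpha y)^{2E})$. As $q$ is a prime greater than $2E$, no coefficient $\binom{2E}{j}$ vanishes, so the polynomials $\phi_i$ are linearly independent. At $\beta=0$ the $(i,j)$ entry of the matrix is
\[ u_i\big((x-\alpha y)^{2E-j}y^j\big)=(-1)^j\frac{(2E-j)!}{(2E)!}\,\phi_i^{(j)}(\alpha). \]
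The determinant is then a non-zero multiple of the Wronskian of the $\phi_i$. After a change of basis the $\phi_i$ are monic, with distinct degrees $e_i<q$. The leading coefficient of their Wronskian is $\prod_{i<i'}(e_{i'}-e_i)\ne0$.
\end{proof}

Let $\mu_0$ be uniform on $V_{2E}$. Let $\mu_1$ choose $\gamma\in\Gamma$ uniformly, and then a uniform $\gamma$-invariant form. Each $\gamma$ acts non-trivially on $V_{2E}$, so under $\mu_0$ the property holds with probability at most $|\Gamma|/q=o(1)$. A leaf $\Lambda$ of an algorithm making at most $E$ queries is specified by the values of $k\le E$ independent functionals, so $\mu_0(\Lambda)=q^{-k}$. By Lemma~\ref{lem:wronski},
\[ \mu_1(\Lambda)\ge(1-2E^2/n^{2d})\,q^{-k}=(1-o(1))\,\mu_0(\Lambda). \]
Lemma~\ref{lem:leaf} shows that more than $E$ queries are needed, which proves Theorem~\ref{thm:one}.

\section{Proof of Theorem \ref{thm:lift}}

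By Proposition~\ref{prop:easy}, only the lower bound on communication remains. Given a protocol and residue access to $t$, we will simulate the protocol on a random input from $G^{-1}(t)$. Throughout this section,
\[ L=q^\ell,\qquad\varepsilon=L^{-0.08},\qquad\chi(c)=e^{2\pi i\Tr(c)/p}, \]
where $p$ is the characteristic and $\Tr:\F_q\to\F_p$ is the trace. The hypothesis on $\ell$ says that $qD\le L^{0.0001}$; in particular $L\ge2^{10^4}$. Logarithms without a stated base are binary.

We need a substitute for the Hamming weight of a Fourier character. A modulus $Q$ {\em annihilates} a linear functional $u$ on $V_k$ if $u$ vanishes on all multiples of $Q$ in $V_k$. The {\em order} of $u$ is the least degree of a modulus that annihilates it. The next lemma is a form of Sylvester's theory of binary forms (see~\cite{ik99}), and is proved in Appendix~\ref{app:forms}.

\begin{lem}\label{lem:forms}
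Let $D_1,D_2\ge0$, and let $u$ be a non-zero functional of order $r$ on $V_{D_1+D_2}$. Then $1\le r\le\max(D_1,D_2)+1$, and the bilinear form $(a,b)\mapsto u(ab)$ on $V_{D_1}\times V_{D_2}$ has rank $\min(r,D_1+1,D_2+1)$. At most $q^{3r}$ functionals have order $r$.
\end{lem}

Call a non-empty set $\cA\subseteq V_k^\ell$ {\em $\sigma$-spread} if, for every modulus of degree $j\le k+1$, each residue class contains at most a fraction $L^{-\sigma j}$ of $\cA$. The whole space is $1$-spread. The main estimate is the following. Its unsafe elements play the role of the dangerous values of~\cite{cfkmp21}.

\begin{lem}\label{lem:safe}
Let $D/2\le D_1,D_2\le D$ and $D'=D_1+D_2$. Let $\cA\subseteq V_{D_1}^\ell$ be $0.97$-spread and $\cB\subseteq V_{D_2}^\ell$ be $0.98$-spread. Let $\lambda:\cA\to V_{D'}$ and $\kappa:\cB\to V_{D'}$ be arbitrary functions, and put
\[ W(a,b)=a\cdot b+\lambda(a)+\kappa(b). \]
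Then all but a fraction $\varepsilon$ of the elements of $\cA$ can be designated {\em safe}, so that the following hold for every safe $a$ and every $w\in V_{D'}$.
\begin{enumerate}
\item[(i)] For every modulus $Q$ of degree $k\le D'+1$, the set $\cB'=\{b\in\cB:W(a,b)\equiv w\pmod Q\}$ has size at least $(1-\varepsilon)q^{-k}|\cB|$ and is $0.97$-spread.
\item[(ii)] At least a fraction $(1-2\varepsilon)/|\cA|$ of the solutions of $W=w$ in $\cA\times\cB$ have first coordinate $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Expectations are over uniform $a\in\cA$ and $b\in\cB$. Let $u$ be a functional on $V_{D'}$ of order $r\ge1$. By Lemma~\ref{lem:forms}, $r\le D+1$, and the bilinear form $u(a\cdot b)$ has rank at least $\ell r/2$. This form depends only on the classes of $a$ and $b$ modulo an annihilator of degree $r$. There are $N_1$ and $N_2$ such classes, where $N_i=L^{\min(r,D_i+1)}$, and each has probability at most $L^{0.03r}/N_i$. (If $r>D_i+1$ the classes are single points, and we use spreadness for a modulus of degree $D_i+1$.)

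Let $M$ be the $N_1\times N_2$ matrix with entries $\chi(u(a\cdot b))$. In suitable coordinates it is the tensor product of a character table and an all-ones matrix, which gives $\|M\|^2\le N_1N_2L^{-r/2}$. Given $\phi:\cB\to\mathbb C$ with $|\phi|\le1$, let $\zeta$ be the vector whose entry at a class $C$ is $\E_b[\phi(b)1_C(b)]$. Then $\|\zeta\|^2\le L^{0.03r}/N_2$, so
\begin{equation}\label{eq:moment}
\E_a\big|\E_b\,\phi(b)\chi(u(a\cdot b))\big|^2\le\frac{L^{0.03r}}{N_1}\|M\zeta\|^2\le L^{-0.4r}.
\end{equation}

Call $a$ safe if
\begin{equation}\label{eq:safe}
\big|\E_b\,1_C(b)\chi(u(W(a,b)))\big|\le L^{-0.1r}
\end{equation}
for every $r\ge1$, every $u$ of order $r$, and every class $C\subseteq V_{D_2}^\ell$ of a modulus of degree at most $r/20$. Apply \eqref{eq:moment} with $\phi(b)=1_C(b)\chi(u(\kappa(b)))$. By Markov's inequality, each condition \eqref{eq:safe} fails for at most a fraction $L^{-0.2r}$ of $\cA$. For a given $r$ there are at most $q^{3r}$ functionals, $q^{3r}$ moduli and $L^{r/20}$ classes per modulus, hence at most $L^{0.06r}$ conditions. The unsafe fraction is thus at most $\sum_{r\ge1}L^{-0.14r}\le\varepsilon$.

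Fix a safe $a$, and let $w,Q,\cB'$ be as in (i). For any class $C$, of a modulus of degree $j\le D_2+1$, orthogonality of characters gives
\[ q^k\Pr_b[b\in\cB'\cap C]=\sum_u\chi(-u(w))\,\E_b\,1_C(b)\chi(u(W(a,b))), \]
where $u$ ranges over the $q^k$ functionals annihilated by $Q$. When $j=0$, the term $u=0$ equals $1$. The other terms have total absolute value at most $\sum_{r\ge1}q^{3r}L^{-0.1r}\le\sum_{r\ge1}L^{-0.09r}\le\varepsilon$. This proves the bound on $|\cB'|$.

When $j\ge1$, there are at most $q^{60j}$ terms of order less than $20j$, including $u=0$. Each has absolute value at most $\Pr_b[b\in C]\le L^{-0.98j}$. By \eqref{eq:safe}, the remaining terms contribute at most $\sum_{r\ge20j}L^{-0.09r}\le2L^{-1.8j}$. Therefore
\[ \frac{|\cB'\cap C|}{|\cB'|}\le\frac{q^{60j}L^{-0.98j}+2L^{-1.8j}}{1-\varepsilon}\le q^{62j}L^{-0.98j}\le L^{-0.97j}, \]
which completes (i).

Finally, \eqref{eq:moment} and the Cauchy--Schwarz inequality give $|\E_{a,b}\,\chi(u(W(a,b)))|\le L^{-0.2r}$ for every $u$ of order $r\ge1$. Summing over all $u$, the equation $W=w$ has at most $(1+\varepsilon)q^{-D'-1}|\cA||\cB|$ solutions. By (i) with $k=D'+1$, each safe $a$ occurs in at least $(1-\varepsilon)q^{-D'-1}|\cB|$ of them. This proves (ii).
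\end{proof}

A message may destroy spreadness. We restore it with a version of the density-restoring partition of~\cite{glmwz16,gpw20}. The partition fixes a residue of $\lambda(a)$ as well as of $a$. This is needed because the moduli fixed by the two players may have common factors.

\begin{lem}\label{lem:piece}
Let $Z\subseteq V_{D_1}^\ell$ be non-empty, and let $\lambda:Z\to V_{D'}$ be any function. There are a modulus $Q$ of degree $k\le D_1+1$, a vector $\alpha\in V_{D_1}^\ell$ and a form $\lambda_0\in V_{D'}$ such that
\[ Z'=\{a\in Z:\ a\equiv\alpha\ \text{ and }\ \lambda(a)\equiv\lambda_0\pmod Q\} \]
has size at least $L^{-0.99k}|Z|$, and $\{(a-\alpha)/Q:a\in Z'\}\subseteq V_{D_1-k}^\ell$ is $0.98$-spread.
\end{lem}

\begin{proof}
The size bound holds for $Q=1$. Among the choices that satisfy it, take one with $k\le D_1+1$ as large as possible. Let $Q'$ be a modulus of degree $j$, where $1\le j\le D_1-k+1$. Prescribing $(a-\alpha)/Q$ modulo $Q'$ prescribes $a$ modulo $QQ'$. On $Z'$, the form $\lambda(a)$ takes at most $q^j$ values modulo $QQ'$. By the maximality of $k$, the number of $a\in Z'$ in the prescribed class is therefore at most $q^jL^{-0.99(k+j)}|Z|\le L^{-0.98j}|Z'|$.
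\end{proof}

We can now describe the simulation. Take a protocol for $\Phi\circ G$ with error at most $0.1$, in which the players alternately send single bits for $T=O(\Rcc(\Phi\circ G))$ turns. Put $B=8000\,T/\log L$. We will show that $\Rres(\Phi)\le6B$, which proves the theorem. If $B>D/2$, this follows by learning $t$ at cost $2D+1$. So assume $B\le D/2$. Then $T\le D\log L$, and hence $T\varepsilon<0.001$.

The residue algorithm first samples the public coins, which leaves a deterministic protocol. It then maintains a {\em configuration}, consisting of a node of the protocol tree and the following data:
\begin{itemize}
\item moduli $P_1,P_2$, for which we write $P=P_1P_2$, $D_i=D-\deg P_i$ and $D'=D_1+D_2$;
\item sets $\cA\subseteq V_{D_1}^\ell$ and $\cB\subseteq V_{D_2}^\ell$, and offsets $a_0,b_0\in V_D^\ell$, with $(a,b)\in\cA\times\cB$ {\em representing} the input $(a_0+P_1a,\,b_0+P_2b)$;
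\item a form $t_0\in V_{2D}$, and functions $\lambda,\kappa$ which define $W$ as in Lemma~\ref{lem:safe}.
\end{itemize}
There are three invariants.
\begin{enumerate}
\item The input represented by any $(a,b)\in\cA\times\cB$ reaches the current node, and its image under $G$ is $t_0+P\,W(a,b)$.
\item The algorithm's current modulus is $P$, with $\deg P\le B$, and $t=t_0+Pw$ for some $w\in V_{D'}$.
\item The set of the player about to speak is $0.97$-spread, and the other set is $0.98$-spread.
\end{enumerate}
Initially $P_1=P_2=1$, $\cA=\cB=V_D^\ell$, and $a_0,b_0,t_0,\lambda,\kappa$ are all zero. The invariants ensure that Lemma~\ref{lem:safe} always applies. At the start it shows that $G^{-1}(t)$ is non-empty.

We describe a turn of Alice; Bob's turns are symmetric. Split the safe elements of $\cA$ into two sets according to the bit that Alice sends. Partition each of these sets into {\em pieces}, by applying Lemma~\ref{lem:piece} to the set $Z$ of elements not yet used and removing $Z'$, until nothing is left. This requires no knowledge of $w$. All arbitrary choices are made by a fixed rule.

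\begin{algorithm}[H]
Choose a uniformly random element of $\cA$, and abort if it is unsafe\;
Let $Z'$ be its piece, with data $Q,\alpha,\lambda_0$, and abort if $\deg(PQ)>B$\;
Query $Q$, and use the answer to find $w_0\in V_{D'}$ with $w\equiv w_0\pmod Q$\;
Replace $\cA$ with $\{(a-\alpha)/Q:a\in Z'\}$\;
Replace $\cB$ with $\cB'=\{b\in\cB:\alpha\cdot b+\lambda_0+\kappa(b)\equiv w_0\pmod Q\}$\;
Move along the edge labelled by the bit that Alice sends on $Z'$\;
\caption{Simulating one turn of Alice}
\end{algorithm}

The rest of the configuration is updated as follows. Replace $a_0$, $t_0$ and $P_1$ with $a_0+P_1\alpha$, $t_0+Pw_0$ and $P_1Q$. For $a=\alpha+Qa'\in Z'$ and $b\in\cB'$, the new functions are
\[ \lambda'(a')=\frac{\lambda(a)-\lambda_0}{Q},\qquad\kappa'(b)=\frac{\alpha\cdot b+\lambda_0+\kappa(b)-w_0}{Q}. \]
Then $W(a,b)=w_0+Q\,(a'\cdot b+\lambda'(a')+\kappa'(b))$, so the first two invariants are preserved. For any $a\in Z'$, the set $\cB'$ consists of exactly those $b$ with $W(a,b)\equiv w\pmod Q$. Since such an $a$ is safe, $\cB'$ is $0.97$-spread by Lemma~\ref{lem:safe}(i). The new set $\cA$ is $0.98$-spread by Lemma~\ref{lem:piece}. As Bob speaks next, the third invariant is also preserved.

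After $T$ turns the algorithm outputs the protocol's answer. Its cost is at most $B$. Fix $t$ in the domain of $\Phi$. It remains to bound the probabilities of a wrong answer and of an abort.

Consider a run that does not abort, and let $\cF_i$ be the set of inputs in $G^{-1}(t)$ that are represented after $i$ turns. These correspond to the solutions of $W=w$, and $\cF_0=G^{-1}(t)$. Passing from $\cB$ to $\cB'$ discards no solution with $a\in Z'$. So $\cF_{i+1}$ consists of exactly those elements of $\cF_i$ whose speaker's coordinate lies in the chosen piece. That piece is chosen with probability $|Z'|/|\cA|$, and Lemma~\ref{lem:safe}(ii) gives $|\cF_{i+1}|/|\cF_i|\ge(1-2\varepsilon)|Z'|/|\cA|$. The whole sequence of pieces therefore has probability at most
\[ (1-2\varepsilon)^{-T}\,|\cF_T|/|\cF_0|\le1.01\,|\cF_T|/|\cF_0|. \]
Different sequences have disjoint sets $\cF_T$, and on $\cF_T$ the protocol gives the same answer as the algorithm. Averaging over the public coins, the probability of a wrong answer is at most $0.101$.

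The probability of ever choosing an unsafe element is at most $T\varepsilon<0.001$. To bound the probability of the other kind of abort, consider the potential
\[ \Psi=\log\frac{L^{D_1+1}}{|\cA|}+\log\frac{L^{D_2+1}}{|\cB|}, \]
which starts at zero and is never negative. Suppose that in turn $i$ the chosen piece $Z'$ was cut from the set $Z$, with a modulus of degree $k_i$, and put $\xi_i=\log(|\cA|/|Z|)$. If no piece is chosen in turn $i$, put $k_i=\xi_i=0$. Replacing $\cA$ raises $\Psi$ by at most $\xi_i-0.01k_i\log L$, by Lemma~\ref{lem:piece}. Replacing $\cB$ raises it by at most $k_i\log q+1$, by Lemma~\ref{lem:safe}(i). If the algorithm aborts because $\deg(PQ)>B$, we perform only the first replacement for the purposes of this analysis. In all cases,
\[ 0.005\,\log L\,\sum_{i=1}^Tk_i\le\sum_{i=1}^T(\xi_i+1). \]
For each value of the bit sent, the successive sets $Z$ are nested. Hence the pieces with $|Z|\le2^{-\theta}|\cA|$ contain at most $2^{1-\theta}|\cA|$ elements in total. Thus $\Pr[\xi_i\ge\theta]\le2^{1-\theta}$ for $\theta>0$, which gives $\E\,\xi_i\le3$. It follows that $\E\sum_ik_i\le800\,T/\log L=B/10$, and by Markov's inequality the budget $B$ is exceeded with probability at most $0.1$. The total failure probability is less than $1/3$, and Theorem~\ref{thm:lift} follows.

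\section{Proofs of Corollary \ref{cor:cc} and Theorem \ref{thm:fixed}}

Both results come from a version of Simon's problem~\cite{simon97} with no promise. For $t\in V_{2D}$, viewed as a univariate polynomial, let $\Per(t)=1$ if and only if $t(x+h)=t(x)$ as polynomials for some non-zero $h\in\F_q$.

\begin{lem}\label{lem:per}
Let $\F_q$ have characteristic $p$, let $D\ge\max(p,3)$ and let $q\ge100D^2$. Then $\Per(t)$ can be computed with error at most $0.01$ from $5\log_pq$ copies of $\ket t=q^{-1/2}\sum_{x\in\F_q}\ket x\ket{t(x)}$. On the other hand, $\Rres(\Per)>D/p$.
\end{lem}

\begin{proof}
For $h\ne0$, let $\Pi_h$ be the projector associated with the group of translations by $\F_ph$. This group has prime order. By Lemma~\ref{lem:sym}, either $h$ is a period and $\Pi_h$ fixes $\ket t$, or
\[ \|\Pi_h\ket t\|^2\le1/p+2D/q\le1.02/p\le p^{-0.9}. \]
With $m=5\log_pq$, apply Lemma~\ref{lem:seq} to $\ket t^{\otimes m}$ and the projectors $\Pi_h^{\otimes m}$. The error is at most $2q\cdot q^{-2.25}<0.01$.

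For the lower bound, put $E=\lfloor D/p\rfloor$ and $\pi_h(x)=x^p-h^{p-1}x$. Let $\mu_0$ be uniform on the polynomials of degree at most $D$. Let $\mu_1$ be the distribution of $g(\pi_h(x))$, where $h\ne0$ is uniform and $g$ is uniform of degree at most $E$. Such a polynomial has period $h$. Under $\mu_0$, the values at any four distinct points are independent and uniform, so a given $h$ is a period with probability at most $q^{-2}$. Hence $\Per(t)=1$ with probability at most $1/q$ under $\mu_0$.

A leaf of a residue algorithm of cost at most $E$ is a class modulo some $y^jP_0$, where $y\nmid P_0$ and $j+\deg P_0\le E$. It prescribes the top $j$ coefficients of $t\in V_{2D}$, and the remainder of $t(x)$ on division by $P_0(x)$. The top $j$ coefficients vanish under both distributions, and the remainder is uniform under $\mu_0$.

Call $h$ good if no two distinct roots of $P_0(x)$, in the algebraic closure, differ by an element of $\F_ph$. At most $pE^2\le D^2/2$ values of $h$ are not good. If $h$ is good, then $\pi_h$ is injective on these roots. Its derivative is a non-zero constant, so whenever $P_0$ divides $g(\pi_h)$, the polynomial $g$ vanishes at the image of each root to at least the multiplicity of that root. The linear map $g\mapsto g(\pi_h)\bmod P_0$ is therefore injective on polynomials of degree less than $\deg P_0$, and so it is onto. Thus the remainder is uniform under $\mu_1$ given any good $h$. Every leaf $\Lambda$ consequently has $\mu_1(\Lambda)\ge0.99\,\mu_0(\Lambda)$, and Lemma~\ref{lem:leaf} gives $\Rres(\Per)\ge E+1$.
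\end{proof}

From now on $\ell=2\cdot10^4$, which is enough for Theorem~\ref{thm:lift} over any field with at least $D$ elements.

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
Let $q$ be the least power of $p$ that is at least $100D^2$, so $q\le100D^3$. Take the function $\Per\circ G$, with strings of $\lceil\log q\rceil$ bits mapped onto field elements in any fixed way. It is total, with $N=\ell(D+1)\lceil\log q\rceil$. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:per}, its randomised complexity is $\Omega(N/p)$.

The quantum protocol is the usual simulation of queries~\cite{bcw98}. Alice sends $5\log_pq$ copies of $q^{-1/2}\sum_x\ket x\ket{a(x)}$. Bob appends $a(x)\cdot b(x)$ to each copy and returns them. Alice erases $a(x)$ and applies Lemma~\ref{lem:per}. This uses $O(\log^2N/\log p)$ qubits.
\end{proof}

We turn to Theorem~\ref{thm:fixed}, where $q$ and $d$ are fixed and $n$ is large. Let $\K$ be the smallest extension of $\F_q$ with at least $100n^{2d}$ elements. Its degree $e$ over $\F_q$ is $O(\log n)$. Fix a basis $\theta_1,\dots,\theta_e$, and put $m=5\log_p|\K|=O(\log n)$. Let $w=me^{d-1}$ for part (a) and $w=1$ for part (b), and put $s=\lfloor n/(dw)\rfloor$.

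We first store an input of $\Per\circ G$, over $\K$, in a $d$-linear form $T$ on $(\F_q^s)^d$. A {\em contraction} of $T$ is the coefficient vector of a linear function $T(z_1,\dots,z_{d-1},\cdot)$. Extend $T$ multilinearly to $\K$, and for $x\in\K$ put $z_i(x)=(x^{js^{i-1}})_{0\le j<s}$. The contraction at $z_1(x),\dots,z_{d-1}(x)$ lists the values at $x$ of $s$ polynomials of degree less than $s^{d-1}$. Their coefficients are the $s^d$ entries of $T$, each occurring once.

Put $s'=\lfloor s/(2\ell e)\rfloor$, and select $2\ell$ disjoint groups of $es'$ of these polynomials. From each group $(\tau_{k,j})$, form
\[ \sum_{k=1}^e\sum_{j=0}^{s'-1}\theta_k\,x^{js^{d-1}}\tau_{k,j}(x). \]
This gives polynomials $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ over $\K$ of degree at most $D=s's^{d-1}-1$. The coordinates of their coefficients are distinct entries of $T$. Call $T$ {\em periodic} if $t=G(a,b)$ satisfies $\Per(t)=1$. Note that $|\K|\ge100D^2$ and $eD=\Omega(s^d)$. By expanding each $z_i(x)$ in the basis, we can compute $t(x)$ from $e^{d-1}$ contractions of $T$ at vectors over $\F_q$ that depend only on $x$.

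Next, choose $d$ disjoint groups of $ws$ variables of $f$, and set all other variables to zero. For $z_1,\dots,z_d\in\F_q^{ws}$, take a $d$-fold discrete derivative, as in~\cite{montanaro12}:
\[ \widetilde T(z_1,\dots,z_d)=\sum_{\beta\in\{0,1\}^d}(-1)^{d-|\beta|}f(\beta_1z_1,\dots,\beta_dz_d). \]
Only monomials with one variable from each group survive, so $\widetilde T$ is $d$-linear. Divide each $z_i$ into $w$ blocks $z_i^{(1)},\dots,z_i^{(w)}$ of length $s$. The property is that
\begin{equation}\label{eq:sum}
\widetilde T(z_1,\dots,z_d)=\sum_{k=1}^wT\big(z_1^{(k)},\dots,z_d^{(k)}\big)
\end{equation}
for some periodic $T$.

For the classical lower bound, let Alice and Bob hold $a$ and $b$. Define $T$ from these, with unused entries set to zero, and let $f$ be the right-hand side of \eqref{eq:sum}. Any linear combination of the coefficients of $f$ is the sum of a term known to Alice and a term known to Bob. So a query can be simulated with $O(1)$ bits of communication. Theorem~\ref{thm:lift} and Lemma~\ref{lem:per}, applied over $\K$, show that $\Omega(eD)=\Omega(s^d)$ queries are needed. This is $\Omega(n^d/\log^{d^2}n)$ in part (a), and $\Omega(n^d)$ in part (b).

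The quantum algorithm first checks classically that $\widetilde T$ has the form \eqref{eq:sum} for some $T$. It chooses a random argument $z$ and a random set $S\subseteq[w]$. It tests that $\widetilde T(z)=\widetilde T(z_S)+\widetilde T(z_{[w]\setminus S})$, where $z_S$ is $z$ with the blocks outside $S$ set to zero. It also tests that $\widetilde T(z)$ is unchanged by a cyclic shift of the blocks. Both tests always pass if \eqref{eq:sum} holds.

A non-zero $d$-linear form is non-zero at a random argument with probability at least $2^{-d}$. If a monomial of $\widetilde T$ involves two different blocks, then $S$ separates them with probability $1/2$, and the first test fails with probability at least $2^{-d-1}$. If there is no such monomial but the forms on the blocks are not all equal, the second test fails with probability at least $2^{-d}$. So $O(2^d)$ repetitions, using $O(4^d)$ queries in total, reject with probability at least $0.9$ whenever \eqref{eq:sum} holds for no $T$.

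Now suppose that \eqref{eq:sum} holds for some $T$. Contractions of $\widetilde T$ can be computed coherently by the Bernstein--Vazirani algorithm over $\F_q$~\cite{bv97,bcw02,dhi06}. Apply the Fourier transform to a fresh register, multiply each $\ket{z_d}$ by $\chi(\widetilde T(z_1,\dots,z_d))$, and invert the transform. This writes the contraction in that register exactly, with no extra phase. The multiplier is a product of $2^d$ phases $\chi(\pm f(\cdot))$, each of which takes one query by phase kickback. The same is true of the inverse operation.

By \eqref{eq:sum}, one contraction of $\widetilde T$ gives $w$ arbitrary contractions of $T$. Start with the uniform superposition over $(x_1,\dots,x_m)\in\K^m$. Compute the $me^{d-1}$ contractions of $T$ that determine $t(x_1),\dots,t(x_m)$, write down these values, and uncompute the contractions. This prepares $\ket t^{\otimes m}$ using $2^{d+1}me^{d-1}/w$ queries, and Lemma~\ref{lem:per} then decides whether $T$ is periodic. The total number of queries is $O(1)$ in part (a) and $O(\log^dn)$ in part (b), which proves Theorem~\ref{thm:fixed}.

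\appendix

\section{Quantum tests for symmetry}\label{app:quantum}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The projector $\Pi_H$ is the average of the permutation operators given by the elements of $H$. Hence
\[ \|\Pi_H\ket g\|^2=\frac1{|H|}\sum_{h\in H}\Pr_v[g(h(v))=g(v)]. \]
The probability is $1$ for $h\in H_g$. For other $h$, the polynomial $g\circ h-g$ is non-zero and has degree at most $\Delta$, so the probability is at most $\Delta/q$ by the Schwartz--Zippel lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
We may assume $M\eta\le1$. Let $\psi_i=(I-\Pi_i)\cdots(I-\Pi_1)\psi$, so that $\|\psi_i\|^2$ is the probability that the first $i$ measurements fail. We have
\[ \psi_i-\psi=(I-\Pi_i)(\psi_{i-1}-\psi)-\Pi_i\psi. \]
Thus $\|\psi_i-\psi\|\le i\eta$ as long as none of $\Pi_1,\dots,\Pi_i$ fixes $\psi$. If no projector fixes $\psi$, the acceptance probability is at most $1-(1-M\eta)^2\le2M\eta$. If $\Pi_i$ is the first projector that does, then $\psi_i=(I-\Pi_i)(\psi_{i-1}-\psi)$, and the rejection probability is at most $(M\eta)^2$.
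\end{proof}

\section{Proof of Lemma \ref{lem:forms}}\label{app:forms}

Put $D'=D_1+D_2$, and assume without loss of generality that $D_1\le D_2$. Since $u\ne0$, we have $r\ge1$. A form of degree $D_2+1$ has $D_2+2$ coefficients, and annihilating $u$ imposes only $D_1$ linear conditions on them. Hence $r\le D_2+1$.

Let $Q$ be an annihilator of degree $r$. The left kernel of $(a,b)\mapsto u(ab)$ consists of zero and the annihilators of degree $D_1$, so it contains $QV_{D_1-r}$. Conversely, let $a$ be an annihilator of degree $D_1$, and let $H=\gcd(Q,a)$ have degree $h$. The spaces $QV_{D'-r}$ and $aV_{D_2}$ both lie in $HV_{D'-h}$. Their intersection consists of the multiples of $Qa/H$, and has dimension $D_2-r+h+1\ge0$. Their sum therefore has dimension
\[ (D'-r+1)+(D_2+1)-(D_2-r+h+1)=D'-h+1, \]
and is all of $HV_{D'-h}$. So $H$ annihilates $u$. By the minimality of $r$ we get $h=r$, which means that $Q$ divides $a$. The left kernel is thus exactly $QV_{D_1-r}$, and the rank is $\min(r,D_1+1)$.

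Finally, there are fewer than $q^{r+1}$ moduli of degree $r$, and each annihilates at most $q^r$ functionals. Hence at most $q^{2r+1}\le q^{3r}$ functionals have order $r$. \qed

\end{document}
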